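# The Price of Tuning in Stochastic Proximal Point Methods without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every loss in a stochastic optimization problem is differentiable and $\mu$-strongly convex, and that the gradients at the solution have second moment $\sigma_\star^2$. With no smoothness or gradient bound, the stochastic proximal point method (SPPM) attains the minimax mean squared error $\sigma_\star^2/(\mu^2k)$ from $k$ samples, provided its stepsizes are tuned to $\mu$. We study the cost of not knowing $\mu$.

We give a backtracking method with error at most $18\sigma_\star^2/(\mu^2k)$ that uses no problem constants, if proximal calls with infinite stepsize are allowed. It stores one sample and makes two calls per iteration, plus a number of calls logarithmic in the error of an initial guess. Under similarity at the solution, it also gives three variance-reduced methods their known tuned complexities, up to a constant and a change inside the logarithm, with the target accuracy as the only input.

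Repeated calls are necessary. In high dimension, a method that calls each sample at most $c$ times loses a factor $\Omega(c^{-1}\log\log k)$, even if it exempts $\sqrt k$ samples in advance and knows $\mu$ within a factor $k$. This holds for deterministic methods and for methods with finitely many random choices, independent of the dimension. For $c=1$ we match the bound up to a factor $\log\log\log k$.

## 1 Introduction

We work in the setting of Richtárik, Sadiev and Demidovich (2024), cited below as RSD:

$$\min_{x\in\mathbb R^d}\ f(x):=\mathrm E_{\xi\sim\mathcal D}[f_\xi(x)]. \tag{1}$$

Finite sums correspond to the uniform distribution on $[n]$.

**Assumption 1.** Every $f_\xi$ is differentiable, and $\nabla f=\mathrm E[\nabla f_\xi]$.

**Assumption 2.** Every $f_\xi$ is $\mu$-strongly convex, with $\mu>0$.

Let $x_\star$ be the minimizer, and suppose that $\sigma_\star^2:=\mathrm E\|\nabla f_\xi(x_\star)\|^2$ is finite. A *call* to a sample $\xi$ returns

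$$\mathrm P_\xi(\gamma,x,h):=\arg\min_u\Big\{f_\xi(u)-\langle h,u\rangle+\frac{1}{2\gamma}\|u-x\|^2\Big\},\qquad \gamma\in(0,\infty].$$

For finite $\gamma$ this equals $\mathrm{prox}_{\gamma f_\xi}(x+\gamma h)$. For $\gamma=\infty$ the quadratic term is dropped.

No estimator using $k$ samples has worst-case mean squared error below $\sigma_\star^2/(\mu^2k)$. Indeed, $f_\xi(x)=\frac\mu2(x-\xi)^2$ with Gaussian $\xi$ gives the problem of estimating a normal mean. We call the worst-case ratio of a method's error to this benchmark its **price of tuning**.

## 2 Variations of SPPM and their stepsizes

SPPM iterates $x_{k+1}=\mathrm P_{\xi_k}(\gamma_k,x_k,0)$. The one-step bound of RSD is

$$\mathrm E\|x_{k+1}-x_\star\|^2\le\frac{\mathrm E\|x_k-x_\star\|^2+\gamma_k^2\sigma_\star^2}{(1+\gamma_k\mu)^2}. \tag{2}$$

Hence $\gamma_k=1/(\mu k)$ attains the benchmark exactly.

Proximal methods are valued for tolerating poor stepsizes (Ryu and Boyd, 2016; Asi and Duchi, 2019). That tolerance concerns stability, however. The accuracy given by (2) still deteriorates when the stepsize is wrong.

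The variance-reduced variants add a correction $h_k$. RSD analyze SPPM-GC and L-SVRP under the first assumption below, and Point SAGA under the second.

**Assumption 3.** For all $x$, $\ \mathrm E\|\nabla f_\xi(x)-\nabla f(x)-\nabla f_\xi(x_\star)\|^2\le\delta^2\|x-x_\star\|^2$.

**Assumption 4** (finite sums). For all $x^1,\dots,x^n$,

$$\sum_{j}\Big\|\nabla f_j(x^j)-\frac1n\sum_i\nabla f_i(x^i)-\nabla f_j(x_\star)\Big\|^2\le\nu^2\sum_j\|x^j-x_\star\|^2 .$$

Their stepsizes depend on $\mu$ and on $\delta$ or $\nu$. In the experiments of RSD, SPPM-GC diverges when its stepsize is too large.

The usual remedies do not apply here. Without smoothness, a point very close to $x_\star$ can have a huge loss and a huge gradient, so neither quantity ranks candidate stepsizes reliably. Moreover, Assumptions 3 and 4 involve the unknown $x_\star$, so they cannot be checked during a run.

## 3 Contributions

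- **A constant price.** Under Assumptions 1 and 2, our method SPPM-BT has price at most 18 (Theorem 2). It needs an underestimate and an overestimate of $1/\mu$. The first can be measured and the second can be $\infty$.

- **The same mechanism for corrected methods.** One theorem covers all corrections in the parametric framework of RSD (Theorem 1). Under Assumption 3 or 4, it gives versions of SPPM-GC, L-SVRP and Point SAGA that are told the target accuracy but none of $\mu,\delta,\nu$ (Theorem 5).

- **A lower bound.** For the $c$-limited methods defined in Section 4.3, the price is $\Omega(c^{-1}\log\log k)$ (Theorem 3). This class includes SPPM with any deterministic rule for choosing stepsizes from past answers. It allows stored samples, so storage alone does not suffice.

- **A nearly matching upper bound.** If $\mu$ is known within a factor $k$, a 1-limited method has price $O(\log\log k\cdot\log\log\log k)$ (Theorem 4).

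To our knowledge, these are the first bounds on the cost of tuning for single-sample proximal calls that assume neither smoothness nor any bound on the gradients away from the solution.

## 4 Main result

**Algorithm 1: SPPM with backtracking (SPPM-BT).**

*Input:* a point $x_0$, deterministic weights $W_k>0$, a multiplier $\lambda=\lambda_0>0$, and $\bar\gamma\in(0,\infty]$.

*Initialization:* Draw $\xi_0$ and form a correction $h_0$ with $\mathrm E h_0=0$. Set $\zeta_1=\xi_0$, $\ y_1=h_0+x_0/\bar\gamma$ and $x_1=\mathrm P_{\xi_0}(\bar\gamma,0,y_1)$.

For $k=1,2,\dots$:

1. Draw $\xi_k$. Form $h_k$ from $\xi_k$, $x_k$ and a control vector $\phi_k$.
2. Set $\gamma=\lambda/W_k$, $\ z=\mathrm P_{\xi_k}(\gamma,x_k,h_k)$ and $g=(x_k-z)/\gamma$.
3. Set $y'=y_k-g/W_k$ and $x'=\mathrm P_{\zeta_k}(\bar\gamma,0,y')$.
4. If $\|x'-x_k\|>\frac12\|z-x_k\|$, double $\lambda$ and return to step 2 **with the same sample**.
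5. With probability $1/(W_k+1)$, set $(\zeta_{k+1},x_{k+1},y_{k+1})=(\xi_k,\ z,\ h_k+g+z/\bar\gamma)$. Otherwise set it to $(\zeta_k,x',y')$.
6. Update the control vector.

Step 2 is an ordinary corrected proximal step. Step 3 applies the resulting gradient to the stored sample $\zeta_k$, which moves by at most $\|g\|/(\mu W_k)$. A failed test therefore proves that $\lambda<2/\mu$.

The accepted stepsize depends on $\xi_k$. The weight $1/W_k$ with which $g$ enters the state does not, and this is why backtracking causes no bias.

### 4.1 Key assumption

Let $\mathcal F_k$ be the history before $\xi_k$ is drawn. We use the parametric assumption of RSD in its averaged form.

**Assumption 5.** We have $\mathrm E[h_k\mid\mathcal F_k]=0$. There are $\sigma_k^2=\sigma^2(\phi_k)\ge0$ and nonnegative constants, with $B_2<1$, such that

$$\mathrm E\|h_k-\nabla f_{\xi_k}(x_\star)\|^2\le A_1\mathrm E\|x_k-x_\star\|^2+B_1\mathrm E\sigma_k^2+C_1,$$

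$$\mathrm E\sigma_{k+1}^2\le A_2\mathrm E\|x_{k+1}-x_\star\|^2+B_2\mathrm E\sigma_k^2+C_2 .$$

We also require that $h_0$ be square integrable and that $\mathrm E\sigma_1^2<\infty$.

### 4.2 Main theorem

Write $D_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$, and define

$$\psi_\xi:=f_\xi+\frac{\|\cdot\|^2}{2\bar\gamma},\qquad U_k:=\frac2\mu D_{\psi_{\zeta_k}}(x_\star,x_k)\ \ge\ \|x_k-x_\star\|^2 .$$

**Theorem 1.** *Let Assumptions 1, 2 and 5 hold, with $\lambda_0\le4/\mu$ and $\bar\gamma\ge1/\mu$.*

*(a) In every run $\lambda\le4/\mu$, so $\lambda$ is doubled at most $\log_2\frac{4}{\lambda_0\mu}$ times in total.*

*(b) We have $\mu^2\,\mathrm EU_1\le\mathrm E\|h_0-\nabla f_{\xi_0}(x_\star)\|^2+\|x_0-x_\star\|^2/\bar\gamma^2$, and*

$$(W_k+1)\,\mathrm EU_{k+1}\le W_k\,\mathrm EU_k+\frac{4}{\mu^2W_k}\,\mathrm E\|h_k-\nabla f_{\xi_k}(x_\star)\|^2. \tag{3}$$

*(c) Define*

$$K=\frac1{\mu^2}\Big(A_1+\frac{2A_2B_1}{1-B_2}\Big),\qquad W_\star=\max\Big\{8K,\ \frac2{1-B_2}\Big\}.$$

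*Suppose $W_k\equiv W\ge W_\star$. Put $\alpha=\frac{8B_1}{\mu^2W(W+1)(1-B_2)}$ and $\Psi_k=U_k+\alpha\sigma_k^2$. Then*

$$\mathrm E\Psi_k\le\Big(1-\frac1{2W+2}\Big)^{k-1}\mathrm E\Psi_1+\frac1{\mu^2W}\Big(12C_1+\frac{16B_1C_2}{1-B_2}\Big).$$

The rate in (c) depends only on the dimensionless number $W$, and every sufficiently large $W$ is safe. Without corrections, a universal schedule suffices.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\lambda_0\le4/\mu$ and $\bar\gamma\ge1/\mu$. Take $h_k=0$ and $W_k=k/2$. Then, for all $k\ge1$,*

$$\mathrm E\|x_k-x_\star\|^2\le\frac{18\sigma_\star^2}{\mu^2k}+\frac{2\|x_0-x_\star\|^2}{\bar\gamma^2\mu^2k(k+1)} .$$

*Computing $x_k$ takes $k$ samples and at most $2k+2\log_2\frac4{\lambda_0\mu}$ calls.*

Commentary:

1. **Overestimation is free.** Increasing $\bar\gamma$ only improves the bound, and $\bar\gamma=\infty$ removes its second term.
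2. **The initial guess can be measured.** Take an extra sample $\xi$ and any $v\ne0$. By Fact 1, the number $\lambda_0=\|\mathrm P_\xi(\infty,0,v)-\mathrm P_\xi(\infty,0,0)\|/\|v\|$ lies in $(0,1/\mu]$. It affects only the additive term in the number of calls.

### 4.3 The price without backtracking

In this subsection a call may also use $\gamma=0$, meaning that the returned point is $x$. Each call also reports the value and gradient of the loss at the returned point.

**Definition.** A method with $k$ i.i.d. samples is **$c$-limited** if the following hold.

- Before its first call, it designates at most $\sqrt k$ of the $k$ positions. Every other sample receives at most $c$ calls.
- Its total number of calls, and the number of values taken by its internal randomness, have finite bounds independent of $d$.

The calls may be made in any order and with arbitrary arguments. The output is unrestricted.

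**Theorem 3.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $c\ge1$ and $\mu_{\max}>0$. For every $c$-limited method there are a dimension $d$ and a distribution on two losses, satisfying Assumptions 1 and 2 with $\mu\in[\mu_{\max}/k,\ \mu_{\max}]$ and $\sigma_\star>0$, such that the output $\hat x$ obeys*

$$\mathrm E\|\hat x-x_\star\|^2\ \ge\ \frac{\lfloor\frac14\log_2\log_2k\rfloor}{1600\,c}\cdot\frac{\sigma_\star^2}{\mu^2k}.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\mu\in[\mu_{\max}/\rho,\ \mu_{\max}]$ for known $\mu_{\max}$ and $\rho\ge2$. Put*

$$J=\lceil\log_2\rho\rceil,\qquad L=\lceil\log_2(J+1)\rceil,\qquad r=\lceil16\ln(16L)\rceil .$$

*There is a method that designates at most $2+\log_2k$ samples, calls every other sample at most once, and achieves*

$$\mathrm E\|\hat x-x_\star\|^2\le1664\,(Lr+1)\,\frac{\sigma_\star^2}{\mu^2k}.$$

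*It is 1-limited for all large $k$.*

In Theorem 2, the stored positions are chosen by coins that do not depend on the data, and their expected number is $O(\log k)$. Every other sample gets one call unless step 4 fails. The constant price thus comes from the few repeated calls in step 4.

## 5 Overview of specific methods and of the framework

The table lists the corrections covered by our theory. In all three variance-reduced methods $C_1=C_2=0$. We write $\kappa=\delta/\mu$ under Assumption 3 and $\kappa=\nu/\mu$ under Assumption 4.

| Method | Correction $h_k$ | $A_1$ | $B_1$ | $A_2$ | $B_2$ | $W_\star$ |
|---|---|---|---|---|---|---|
| SPPM-GC | $\nabla f_{\xi_k}(x_k)-\nabla f(x_k)$ | $\delta^2$ | $0$ | $0$ | $0$ | $\max\{8\kappa^2,2\}$ |
| L-SVRP | $\nabla f_{\xi_k}(w_k)-\nabla f(w_k)$ | $0$ | $\delta^2$ | $p$ | $1-p$ | $\max\{16\kappa^2,2/p\}$ |
| Point SAGA | $\nabla f_{\xi_k}(w_k^{\xi_k})-\frac1n\sum_j\nabla f_j(w_k^j)$ | $0$ | $\nu^2$ | $\frac1n$ | $1-\frac1n$ | $\max\{16\kappa^2,2n\}$ |

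L-SVRP sets $w_{k+1}=x_{k+1}$ with probability $p\in(0,1]$, and otherwise keeps $w_k$. Point SAGA overwrites the entry $w^{\xi_k}$ with $x_{k+1}$. All control points start at $x_0$, and $h_0=\nabla f_{\xi_0}(x_0)-\nabla f(x_0)$.

To remove $W$, fix $\varepsilon\in(0,1/e]$ and run stages $j=0,1,\dots$. Stage $j$ restarts Algorithm 1 from $x_0$, keeps the current $\lambda$, and performs $\lceil2(W+1)\ln\frac1\varepsilon\rceil$ iterations with $W=2^j$. Let $\hat x$ be the last iterate of the latest completed stage.

**Theorem 5.** *Let Assumptions 1 and 2 hold, with $\lambda_0\le4/\mu$ and $\bar\gamma\ge1/\mu$. Let Assumption 3 hold for SPPM-GC and L-SVRP, and Assumption 4 for Point SAGA. After any number $T\ge24W_\star\ln\frac1\varepsilon$ of samples,*

$$\mathrm E\|\hat x-x_\star\|^2\le\varepsilon\,(2+\kappa^2)\,\|x_0-x_\star\|^2 .$$

*The method makes at most $2T+2\log_2\frac4{\lambda_0\mu}$ calls, in addition to the gradient evaluations that form the corrections.*

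This recovers the factors $1+\kappa^2$, $\ 1/p+\kappa^2$ and $n+\kappa^2$ that RSD obtain with tuned stepsizes. The factor $2+\kappa^2$ enters the complexity only through the logarithm.

The nonuniform and arbitrary sampling methods of RSD are SPPM applied to a reformulated distribution. Theorem 2 applies to them directly, with their constants $\mu_{\rm NS},\sigma_{\star,\rm NS}$ and $\mu_{\rm AS},\sigma_{\star,\rm AS}$.

## 6 Further discussion

Several limitations remain.

- SPPM-BT needs continued access to its stored sample.
- Theorem 3 is asymptotic and uses a very large dimension. It does not cover random vectors drawn in $\mathbb R^d$, joint calls to several samples, or an oracle for $\nabla f$.
- A factor $\log\log\log k$ separates Theorems 3 and 4.
- Theorem 5 needs the target accuracy, and we do not claim that its dependence on $\kappa$ is optimal.

Our results are theoretical, and we report no experiments.

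## A Extended literature overview

**Proximal methods.** L-SVRP is due to Khaled and Jin (2023), and Point SAGA to Defazio (2016). Lin et al. (2023) obtain faster tuned rates under a similarity assumption at all pairs of points. Tovmasyan et al. (2025) study SPPM under generalized smoothness and similarity. Schaipp et al. (2026) quantify its stability for large stepsizes.

**Adaptive methods.** The closest guarantee is that of Carmon and Hinder (2022). They adapt to unknown strong convexity up to doubly logarithmic factors, assuming uniformly bounded stochastic gradients. Lawrence et al. (2025) obtain a similar sample complexity by model selection for Lipschitz losses. Ji and Lan (2026) treat smooth objectives with bounded variance, and Jiang et al. (2026) treat unknown growth with first-order oracles. Empirical risk minimization needs no tuning, but it solves a problem involving all the samples jointly.

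**Ideas that we use.** A sampled loss serves as a mirror map in statistical preconditioning (Shamir et al., 2014; Hendrikx et al., 2020; Woodworth et al., 2023), where it must be similar to $f$. Our stored sample stands in for the past losses in follow-the-leader (Shalev-Shwartz and Kakade, 2008) and is refreshed by reservoir sampling (Vitter, 1985). Step 4 exploits the smoothness of the conjugate of a strongly convex function, as dual gradient methods do (Beck and Teboulle, 2014).

Bisection on the logarithm of the stepsize comes from Carmon and Hinder (2022). Carmon and Hinder (2024) use a binary search obstruction for gradient oracles and an unknown initial distance. Hiding orthogonal directions is a classical technique (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016).

## B Special cases

### B.1 The general method

**Proof of Theorem 1.** The optimality condition in step 2 gives $\nabla f_{\xi_k}(z)=h_k+g$. The one in step 3 gives $\nabla\psi_{\zeta_k}(x')=y'$. Hence $y_k=\nabla\psi_{\zeta_k}(x_k)$ for all $k$, and Lemma 4 applies with $N=1$.

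(a) By Lemma 4, the test passes whenever $\lambda\ge2/\mu$. Only values below $2/\mu$ are ever doubled.

(b) Fact 1 gives

$$\mu^2U_1\le\big\|\nabla f_{\xi_0}(x_\star)-h_0+(x_\star-x_0)/\bar\gamma\big\|^2 .$$

The cross term has mean zero, which proves the first claim.

Put $e=\nabla f_{\xi_k}(x_\star)-h_k$. The accepted stepsize satisfies $\gamma\le4/(\mu W_k)$, so Lemma 4 gives, in every run,

$$W_kD_{\psi_{\zeta_k}}(x_\star,x')+D_{\psi_{\xi_k}}(x_\star,z)\le W_kD_{\psi_{\zeta_k}}(x_\star,x_k)-\langle e,x_k-x_\star\rangle+\frac{2\|e\|^2}{\mu W_k}.$$

The left side equals $\frac\mu2(W_k+1)$ times the mean of $U_{k+1}$ over the coin in step 5. Also $\mathrm E[e\mid\mathcal F_k]=0$. Taking expectations proves (3). All terms are integrable by induction and Assumption 5.

(c) Write $u_k=\mathrm EU_k$, $\ v_k=\mathrm E\sigma_k^2$ and $a=\frac4{\mu^2W(W+1)}$, so that $\alpha=2aB_1/(1-B_2)$. By (3) and Assumption 5,

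$$u_{k+1}\le\Big(1-\frac1{W+1}+aA_1\Big)u_k+aB_1v_k+aC_1,$$

$$\mathrm E\Psi_{k+1}\le(1+\alpha A_2)u_{k+1}+\alpha B_2v_k+\alpha C_2 .$$

Since $W\ge8K$, we have $aA_1+\alpha A_2=a\mu^2K\le\frac1{2W+2}$. Substitute the first inequality into the second. The coefficient of $u_k$ is at most

$$1-\frac1{W+1}+aA_1+\alpha A_2\le1-\frac1{2W+2}.$$

Using $1+\alpha A_2\le\frac32$ and $W\ge2/(1-B_2)$, the coefficient of $v_k$ is at most

$$\frac32aB_1+\alpha B_2=\alpha\Big(1-\frac{1-B_2}4\Big)\le\alpha\Big(1-\frac1{2W+2}\Big).$$

The constant term is at most $\frac32aC_1+\alpha C_2$. Summing the geometric series completes the proof. ∎

### B.2 No corrections

**Proof of Theorem 2.** Assumption 5 holds with $C_1=\sigma_\star^2$ and all other constants zero. With $W_k=k/2$, inequality (3) becomes

$$(k+2)u_{k+1}\le ku_k+\frac{16\sigma_\star^2}{\mu^2k}.$$

Multiplying by $k+1$ and summing gives

$$k(k+1)u_k\le2u_1+\frac{16\sigma_\star^2}{\mu^2}\Big(k-1+\sum_{j<k}\frac1j\Big).$$

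Since $\sum_{j\le8}(\frac1j-\frac18)<2$, the harmonic sum is at most $2+k/8$. The bound on $u_1$ from Theorem 1(b) then yields

$$k(k+1)u_k\le\frac{18(k+1)\sigma_\star^2}{\mu^2}+\frac{2\|x_0-x_\star\|^2}{\bar\gamma^2\mu^2}.$$

The initialization costs one call. Each iteration and each doubling costs two. ∎

### B.3 Variance reduction

**Proof of Theorem 5.** All three corrections have conditional mean zero. Choose $\sigma_k^2$ to be $0$, $\ \|w_k-x_\star\|^2$ and $\frac1n\sum_j\|w_k^j-x_\star\|^2$, respectively.

The first inequality of Assumption 5 is then Assumption 3 or 4. The second is trivial for SPPM-GC and follows from the coin for L-SVRP. For Point SAGA it follows by taking expectations in

$$\sigma_{k+1}^2=\sigma_k^2+\frac1n\|x_{k+1}-x_\star\|^2-\frac1n\|w_k^{\xi_k}-x_\star\|^2 .$$

This verifies the table.

Let $R=\|x_0-x_\star\|$ and consider a stage with $W\ge W_\star$. The table gives $\alpha\le\frac14$. Theorem 1(b) gives $\mathrm EU_1\le(\kappa^2+1)R^2$, so $\mathrm E\Psi_1\le(\kappa^2+2)R^2$. By Theorem 1(c), the stage ends with $\mathrm E\Psi\le\varepsilon(\kappa^2+2)R^2$.

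Stage $j$ uses at most $6\cdot2^j\ln\frac1\varepsilon$ samples. The first stage with $2^j\ge W_\star$ has $2^j<2W_\star$, so it finishes within $24W_\star\ln\frac1\varepsilon$ samples. Every later stage has the same guarantee. Finally, $\lambda$ is never reset, so Theorem 1(a) bounds the doublings over all stages together. ∎

### B.4 One call per undesignated sample

**Proof of Theorem 4.** Take $\bar\gamma=\infty$. The state is a triple $(\zeta,x,y)$ with $y=\nabla f_\zeta(x)$, and we write $U=\frac2\mu D_{f_\zeta}(x_\star,x)$. Initialize as in Algorithm 1 with $h_0=0$, so that $\mathrm EU\le\sigma_\star^2/\mu^2$.

*Trials.* A trial with parameters $(\lambda,N)$ sets $W=N/16$ and $\gamma=\lambda/W$. It runs $N$ steps of SPPM on fresh samples from $z_0=x$, and computes

$$x'=\mathrm P_\zeta\Big(\infty,\ 0,\ y-\frac{x-z_N}{\gamma W}\Big).$$

The trial passes if $\|x'-x\|\le\frac12\|z_N-x\|$. By Lemma 4, it always passes when $\lambda\ge2/\mu$.

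*Rounds.* Round $i=0,1,\dots$ uses $N=2^i$ and the grid $\lambda^{(j)}=2^{j+1}/\mu_{\max}$, $\ 0\le j\le J$. Start from $(\mathrm{lo},\mathrm{hi})=(-1,J)$ and bisect until the two indices are adjacent.

At each midpoint, run $r$ trials. If all pass, the midpoint becomes $\mathrm{hi}$. Otherwise it becomes $\mathrm{lo}$. There are at most $L$ midpoints, and we discard samples if necessary so that the bisection uses exactly $LrN$ of them.

Then run a final trial with $\lambda^{(\mathrm{hi})}$. Let $t\in\{0,\dots,N-1\}$ be a uniform position in this trial, designated in advance. If the trial passes, replace the state by $(\xi_t,\ z_{t+1},\ (z_t-z_{t+1})/\gamma)$. Otherwise keep the old state.

*Analysis.* Condition on the state at the start of the round. Either $\mathrm{hi}=0$ or a trial failed at $\mathrm{hi}-1$. In both cases $\lambda^{(\mathrm{hi})}\le4/\mu$, so $\gamma\le64/(\mu N)$.

The initial index $J$ never fails. A midpoint with failure probability above $\frac1{16}$ is accepted with probability at most $e^{-r/16}\le\frac1{16L}$. Hence the final trial fails with probability at most $\frac18$.

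Now also condition on the bisection. Put $M=\sum_t\langle\nabla f_{\xi_t}(x_\star),z_t-x_\star\rangle$, summed over the final trial. This is a martingale sum. By (2), $\mathrm E\|z_t-x_\star\|^2\le U+N\gamma^2\sigma_\star^2$, and therefore

$$\mathrm E|M|\le\sigma_\star\sqrt{NU}+N\gamma\sigma_\star^2 .$$

Apply Lemma 4 and average over the designated position:

$$\mathrm E[U_{\rm new}\mathbf 1_{\rm pass}]\le\frac U{16}+\frac{2\,\mathrm E|M|}{\mu N}+\frac{\gamma\sigma_\star^2}\mu\le\frac U{16}+\frac{2\sigma_\star\sqrt U}{\mu\sqrt N}+\frac{192\sigma_\star^2}{\mu^2N}\le\frac U8+\frac{208\sigma_\star^2}{\mu^2N}.$$

A failed final trial contributes at most $U/8$. By induction, $\mathrm EU\le416\sigma_\star^2/(\mu^22^i)$ after round $i$.

Rounds $0,\dots,i$ and the initialization use at most $(Lr+1)2^{i+1}$ samples. The last completed round therefore satisfies $(Lr+1)2^{i+2}>k$, which gives the claim when we output the current $x$. If no round is completed, the initial bound suffices.

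The designated samples are the first one and one per round. ∎

## C The lower bound

The hard instance has a common loss and a rare loss. The rare loss hides the direction of the solution behind $D$ nested levels. Each level has a random scale, and a call passes it with probability at most one half.

### C.1 The instance

Set

$$D=\Big\lfloor\frac14\log_2\log_2k\Big\rfloor,\qquad q=\frac D{4ck},\qquad\pi_D=\frac18,\qquad s_t=\pi_t^2,\qquad\pi_{t-1}=\frac{\pi_ts_t^4}{32}.$$

Then $\pi_{t-1}\ge\pi_t^{11}$, so $\pi_0\ge2^{-3\cdot11^D}$. Since $11^D\le(\log_2k)^{0.87}$, for $k\ge k_0$ we have

$$D\ge1,\qquad\pi_0\ge k^{-1/2}\ge4q,\qquad\sum_{t=1}^D\pi_t^2\le\frac1{63}.$$

Level $t\le D$ has two coordinates $a_t,b_t$, and level $D+1$ has one coordinate $a_{D+1}$. These are inner products with orthonormal vectors chosen in Section C.4. Let $x_\perp$ be the remaining component of $x$.

Choose $\omega_t\in\{1,\ s_t^4/4\}$ independently and uniformly for $t\le D$, and set $\omega_{D+1}=1$. Define $G_{D+1}=\max\{1-a_{D+1},0\}$ and

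$$G_t=\omega_t\max\Big\{1-\frac{a_t}{s_t},\quad\frac12+\frac{G_{t+1}}8-2s_tb_t,\quad\frac12-s_tb_t,\quad0\Big\}. \tag{4}$$

Each $G_t$ is convex, Lipschitz and nonnegative, and $G_t(0)=\omega_t\le1$. We number the pieces in (4) from one to four.

Put $\Pi_t=8^{1-t}\omega_1\cdots\omega_t$, $\ \mu_t=2q\Pi_t$ and $\mu=\mu_{D+1}$. The definitions give

$$\pi_t\mu_t\le\mu\le\mu_t\quad(1\le t\le D),\qquad2q\pi_0\le\mu\le2q. \tag{5}$$

With probability $1-q$, the loss is

$$f^{\rm com}(x)=\sum_{t\le D}\frac{\mu_t}2(a_t^2+b_t^2)+\frac\mu2a_{D+1}^2+q\|x_\perp\|^2 .$$

With probability $q$, it is

$$f^{\rm rare}(x)=G_1^\eta(x)+q\|x\|^2,$$

where $G_1^\eta$ is the Moreau envelope of $G_1$ with a small parameter $\eta>0$.

Both losses are differentiable and $\mu$-strongly convex. Multiplying both by a constant changes neither $x_\star$ nor $\sigma_\star/\mu$. We may therefore assume $\mu_{\max}=2q$, and then (5) gives $\mu\in[\mu_{\max}/k,\ \mu_{\max}]$.

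### C.2 The solution

**Lemma 1.** *For small enough $\eta$ and every choice of $\omega$, we have $a_{D+1}(x_\star)\ge\frac1{10}$ and $0<\sigma_\star^2\le\mu^2/q$.*

**Proof.** First replace $G_1^\eta$ by $G_1$. The quadratic part of $f$ has curvature $\ell_t=(1-q)\mu_t+2q^2$ on level $t$. Since $q\le\pi_0$ and $q\le\frac14$, (5) gives $\frac34\mu_t\le\ell_t\le2\mu_t$.

At the minimizer there are weights $\theta_{t1},\dots,\theta_{t4}\ge0$, summing to one and supported on the active pieces of (4), such that

$$\ell_ta_t=\frac{qm_t\theta_{t1}}{s_t},\qquad\ell_tb_t=qm_ts_t(2\theta_{t2}+\theta_{t3}).$$

Here $m_1=\omega_1$ and $m_{t+1}=m_t\theta_{t2}\omega_{t+1}/8$, so $m_t\le\Pi_t$. Also $0\le\ell_{D+1}a_{D+1}\le qm_{D+1}$, with equality on the right if $a_{D+1}<1$.

If $a_t>0$, the first piece is active and hence nonnegative. We obtain

$$0\le a_t\le s_t,\qquad0\le b_t\le2s_t,\qquad0\le a_{D+1}\le\frac23. \tag{6}$$

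Thus $s_tb_t\le2\pi_t^4$. The third piece then gives $G_t\ge\frac38\omega_t>0$, so $\theta_{t4}=0$.

For $t<D$ we have $\omega_{t+1}\ge8\pi_t$, and for $t=D$ we have $G_{D+1}\ge\frac13$. In both cases $G_{t+1}\ge2\pi_t$. The second piece therefore exceeds the third by at least $\pi_t/4-2\pi_t^4>0$, so $\theta_{t3}=0$.

Next, $m_t\theta_{t1}=\ell_ta_ts_t/q\le4\Pi_ts_t^2$, which gives

$$\frac{m_{t+1}}{\Pi_{t+1}}\ge\frac{m_t}{\Pi_t}-4s_t^2 .$$

Hence $m_{D+1}\ge\frac12\Pi_{D+1}$, and $a_{D+1}=qm_{D+1}/\ell_{D+1}\ge\frac18$.

Finally, $x_\perp=0$ at the minimizer, so (5) and (6) give

$$\|\nabla f^{\rm com}(x_\star)\|^2\le\frac49\mu^2+5\sum_{t\le D}\mu_t^2\pi_t^4\le\Big(\frac49+\frac5{63}\Big)\mu^2<\mu^2 .$$

As $\eta\to0$, $G_1^\eta$ converges uniformly to $G_1$. By strong convexity, the minimizers converge. There are finitely many choices of $\omega$, so one $\eta>0$ gives $a_{D+1}\ge\frac1{10}$ and $0<\|\nabla f^{\rm com}(x_\star)\|\le\mu$ for all of them.

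Stationarity of the differentiable problem gives $\sigma_\star^2=\frac{1-q}q\|\nabla f^{\rm com}(x_\star)\|^2$, which finishes the proof. ∎

### C.3 What one call reveals

**Lemma 2.** *Let $t\le D$, and let $\Phi:\mathbb R\to\mathbb R$ be convex and nondecreasing. Minimize $\Phi(G_t(u))+\frac12\|u\|^2$ over the coordinates of levels $t,\dots,D+1$. At least one of the two values of $\omega_t$ is **blocking**: for every choice of $\omega_{t+1},\dots,\omega_D$, the second piece of (4) is inactive at the minimizer.*

**Proof.** Drop the subscript $t$ from $a,b,s,\omega$. At the minimizer there are a slope $\beta\in\partial\Phi(G_t(u))$, with $\beta\ge0$, and weights $\theta_i$ on the active pieces, such that

$$a=\beta\omega\theta_1/s,\qquad b=\beta\omega s(2\theta_2+\theta_3).$$

Also $G_{t+1}(u)\le G_{t+1}(0)\le1$. Otherwise, setting the deeper coordinates to zero would decrease the objective.

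Suppose that the second piece is active, and let $v=G_t(u)/\omega$. Since $b\ge0$, we have $v\le\frac58$. Comparing the second and third pieces gives $sb\le\frac18$. Hence $v\ge\frac38$ and $\theta_4=0$.

The first piece is at most $v$, so $a>0$. That piece is therefore active, and $a=s(1-v)$. Since $\beta\omega\theta_1=sa$ and $\beta\omega(\theta_2+\theta_3)\le b/s$, we conclude that

$$\frac38\omega\le G_t(u)\le\frac58\omega,\qquad\frac{3s^2}8\le\beta\omega\le\frac1{s^2}.$$

Suppose that neither value of $\omega$ is blocking. From $\omega=1$, the function $\Phi$ has a slope at most $s^{-2}$ at a point no smaller than $\frac38$. From $\omega=s^4/4$, it has a slope at least $\frac32s^{-2}$ at a point below $\frac38$. This contradicts convexity. ∎

We call a level *open* once its scale and its vectors have been disclosed. Levels open in order, and initially none is open.

**Lemma 3.** *Suppose that level $D+1$ is closed and that the vector arguments of a call are orthogonal to all closed levels.*

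*(a) The answer of $f^{\rm com}$ is determined by the call and the open levels.*

*(b) For $f^{\rm rare}$, there is a rule that opens further levels one at a time. It continues past a level $t\le D$ for only one value of $\omega_t$, and this value is determined by the call and the earlier levels. Unless level $D+1$ opens, the answer is determined by the call and the open levels.*

**Proof.** Part (a) holds because $f^{\rm com}$ is diagonal and $\mu_t$ depends only on $\omega_1,\dots,\omega_t$.

For (b), absorb $q\|\cdot\|^2$ and the linear term into the proximal quadratic. The call becomes $\mathrm{prox}_{\gamma'G_1^\eta}(y)$, where $\gamma'\in[0,\infty)$ and $y$ are known and $y$ is orthogonal to the closed levels. By Fact 3, it suffices to determine $u=\mathrm{prox}_{(\gamma'+\eta)G_1}(y)$ and $G_1(u)$.

Let $t$ be the first closed level. If $t=D+1$, open it and stop. Otherwise, replace $G_t$ by a scalar $v$ in the formula for $G_1$. Minimize the proximal objective over all coordinates other than those of levels $t,\dots,D+1$.

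The expression being minimized is jointly convex and nondecreasing in $v$. Its minimum is therefore a finite, convex, nondecreasing function $\Phi(v)$, determined by the call and the levels below $t$. The remaining problem is that of Lemma 2.

Fix a blocking value for this $\Phi$, and open level $t$. If $\omega_t$ is the other value, repeat with level $t+1$.

If $\omega_t$ is the blocking value, the second piece is inactive near the minimizer. That point is then a local, hence global, minimizer of the convex problem with this piece deleted. The reduced problem does not involve the deeper scales, and its minimizer has zero deeper coordinates. It determines both $u$ and $G_1(u)$. ∎

### C.4 Proof of Theorem 3

*Choosing the vectors.* A *scenario* consists of $\omega$, the types of the $k$ samples, and the method's internal randomness. The number of scenarios and the number of calls have finite bounds independent of $d$. Fix $d$ larger than $2D+1$ plus the total number of vector arguments and outputs over all scenarios.

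We choose the vectors level by level. Suppose that those of the levels below $t$ have been fixed. Simulate every scenario using Lemma 3, until a call opens level $t$ or the method stops. Choose the vectors of level $t$ orthogonal to the earlier levels and to every vector argument and output seen, including the arguments of the last call.

The simulations for later levels extend those for earlier ones. Hence every simulated call is orthogonal to all levels that are closed when it is issued. By induction over the calls, the simulation agrees with the true run until level $D+1$ opens. If that level never opens, then $a_{D+1}(\hat x)=0$.

*Counting opened levels.* The designated positions are independent of the sample types. Some designated sample is rare with probability at most $q\sqrt k\le\frac14$.

Condition on the internal randomness and the sample types, and suppose that no designated sample is rare. If there are $n_{\rm rare}$ rare samples, there are at most $cn_{\rm rare}$ calls to the rare loss.

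By Lemma 3, the history depends only on the open scales. Each newly opened scale is therefore a fair coin. A rare call thus opens at most $1+\frac12+\frac14+\dots=2$ levels in conditional expectation.

Since $\mathrm En_{\rm rare}=qk$, Markov's inequality gives

$$\Pr(\text{no designated sample is rare, and level }D+1\text{ opens})\le\frac{2cqk}{D+1}\le\frac12 .$$

So level $D+1$ stays closed with probability at least $\frac14$. By Lemma 1,

$$\mathrm E\|\hat x-x_\star\|^2\ge\frac1{400},$$

where the expectation includes $\omega$. The same bound holds for some fixed $\omega$.

For that instance, Lemma 1 also gives

$$\frac{\sigma_\star^2}{\mu^2k}\le\frac1{qk}=\frac{4c}D .$$

The ratio of the two quantities is at least $D/(1600c)$. ∎

## D Auxiliary lemma for the upper bounds

**Lemma 4.** *Let Assumptions 1 and 2 hold, with $\bar\gamma\ge1/\mu$. Let $\psi$ be differentiable and $\mu$-strongly convex, and let $0<\gamma,W<\infty$. Set $z_0=x$ and $z_{t+1}=\mathrm P_{\xi_t}(\gamma,z_t,h_t)$ for $0\le t<N$. Define $x'$ and $e_t$ by*

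$$\nabla\psi(x')=\nabla\psi(x)-\frac{x-z_N}{\gamma W},\qquad e_t=\nabla f_{\xi_t}(x_\star)-h_t .$$

*The test $\|x'-x\|\le\frac12\|z_N-x\|$ passes if $\gamma W\ge2/\mu$. Whenever it passes,*

$$WD_\psi(x_\star,x')+\sum_tD_{\psi_{\xi_t}}(x_\star,z_{t+1})\le WD_\psi(x_\star,x)+\sum_t\Big(\frac\gamma2\|e_t\|^2-\langle e_t,z_t-x_\star\rangle\Big).$$

**Proof.** The first claim follows from Fact 1.

Put $g_t=(z_t-z_{t+1})/\gamma=\nabla f_{\xi_t}(z_{t+1})-h_t$ and $S=\sum_tg_t$. By Fact 2 and the test,

$$WD_\psi(x,x')\le\langle S,x-x'\rangle\le\frac\gamma2\|S\|^2 .$$

The three-point identity in Fact 2 therefore gives

$$WD_\psi(x_\star,x')-WD_\psi(x_\star,x)\le\frac\gamma2\|S\|^2-\langle S,x-x_\star\rangle .$$

Since $z_{t+1}=x-\gamma\sum_{j\le t}g_j$, the right side equals

$$-\sum_t\Big(\langle g_t,z_{t+1}-x_\star\rangle+\frac\gamma2\|g_t\|^2\Big).$$

We have $g_t-e_t=\nabla f_{\xi_t}(z_{t+1})-\nabla f_{\xi_t}(x_\star)$. Using Facts 1 and 2 and $1/\bar\gamma\le\mu$,

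$$\langle g_t-e_t,z_{t+1}-x_\star\rangle\ge D_{f_{\xi_t}}(x_\star,z_{t+1})+\frac\mu2\|z_{t+1}-x_\star\|^2\ge D_{\psi_{\xi_t}}(x_\star,z_{t+1}).$$

Finally, substituting $z_{t+1}=z_t-\gamma g_t$ and completing the square gives

$$\langle e_t,z_{t+1}-x_\star\rangle+\frac\gamma2\|g_t\|^2\ge\langle e_t,z_t-x_\star\rangle-\frac\gamma2\|e_t\|^2 .$$

Add the last two inequalities and sum over $t$. ∎

## E Auxiliary facts

The following facts from convex analysis are standard.

**Fact 1.** If $\psi$ is differentiable and $\mu$-strongly convex, then

$$\frac\mu2\|u-v\|^2\le D_\psi(u,v)\le\frac1{2\mu}\|\nabla\psi(u)-\nabla\psi(v)\|^2 .$$

In particular, $\mu\|u-v\|\le\|\nabla\psi(u)-\nabla\psi(v)\|$.

**Fact 2.** For differentiable $\psi$, expanding the definitions gives

$$D_\psi(u,v)+D_\psi(v,u)=\langle\nabla\psi(u)-\nabla\psi(v),u-v\rangle,$$

$$D_\psi(u,x')-D_\psi(u,x)=D_\psi(x,x')+\langle\nabla\psi(x')-\nabla\psi(x),x-u\rangle .$$

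**Fact 3.** Let $G$ be convex and Lipschitz. Its Moreau envelope $G^\eta(x)=\min_u\{G(u)+\|u-x\|^2/(2\eta)\}$ is convex and differentiable, and it converges uniformly to $G$ as $\eta\to0$.

For $\gamma\ge0$, put $u=\mathrm{prox}_{(\gamma+\eta)G}(y)$ and $g=(y-u)/(\gamma+\eta)$. Then $\mathrm{prox}_{\gamma G^\eta}(y)=u+\eta g$. At this point $G^\eta$ has gradient $g$ and value $G(u)+\frac\eta2\|g\|^2$.
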